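# On computing global solutions of planar obstacle control problems in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Obstacle problem, Optimal control, Global optimization, Abs-linearization, Free boundary, Nested dissection

**Abstract.** We consider tracking-type optimal control of the obstacle problem on a convex polygonal or $C^{1,1}$ domain in the plane. The problem is nonconvex, and constant abs-linearization leads to a convex problem only after a signature, i.e., a guess of the contact set, has been fixed. We assume that the load $f$ and the desired state are Lipschitz continuous, that the obstacle $\psi$ lies in $W^{3,\infty}$, and that $f+\Delta\psi$ is uniformly negative on the contact set of one global solution. For a fixed domain, Tikhonov parameter and bound on the data, a deterministic algorithm finds a control whose cost is within $\delta$ of the global minimum, using $\exp(O(|\log\delta|^4))$ arithmetic operations and data evaluations. If the obstacle is negative on the boundary, the exponent drops to three. In that case the algorithm also returns a signature whose constant abs-linearized problem has a $\delta$-optimal solution for all sufficiently small penalty parameters. Neither quadratic growth, nor uniqueness, nor regularity of the free boundary is assumed.

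## 1. Introduction

This paper is concerned with global solutions of the standard optimal control problem for the elliptic obstacle problem. The local theory is well developed. We mention [3–5] for optimality conditions, [6,7] for algorithms and [8] for error estimates. These results concern stationary points or the vicinity of a given local solution, and such points can be far from globally optimal.

Weiß and Weymuth [1], building on [2], isolate the combinatorial part of the problem. They penalize the variational inequality with the max-function and freeze the sign $\bar\sigma$ of $\psi-y$. The resulting constant abs-linearized (CAL) problem is convex, so everything depends on the choice of the signature $\bar\sigma$. They observe that their rule $\bar\sigma=\operatorname{sign}(\psi-y_d)$ can fail, resort to a heuristic, and ask for an efficient non-heuristic way of reaching an optimal signature.

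Global optimality is understood in special situations. Stationary points are globally optimal if $y_d\le\psi$ [3], and subharmonic obstacles lead to a convex state-constrained problem [10]. In [9] a sufficient condition is derived that can be tested at a computed stationary point. It gives no information when it fails. Beyond such cases one can use complete search in function space [11]; see also [12] for recent relaxations of other nonconvex control problems. For controls of finite Sobolev regularity, the run-time bounds of complete search are exponential in a power of $1/\delta$, where $\delta$ is the tolerance. We are not aware of a better bound for the problem treated here.

Our main result, Theorem 5.3, reduces the cost to

$$\exp\big(C|\log\delta|^{\kappa}\big),\qquad \kappa=3\ \text{ if }\psi<0\text{ on }\partial\Omega,\qquad \kappa=4\ \text{ otherwise}.$$

It holds in two dimensions, for Lipschitz $f$ and $y_d$ and $\psi\in W^{3,\infty}$, if $f+\Delta\psi$ is uniformly negative on one optimal contact set. The constant depends on the domain, the Tikhonov parameter and the bounds in these assumptions. Corollary 5.4 provides the corresponding signatures for small penalty parameters. The result is a worst-case complexity bound, and its constants are too large for direct practical use.

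The proof has three steps.

1. Global optimality forces the free boundary to be one-dimensional at every location and scale. This does not follow directly from the theory of the obstacle problem, since the unknown control could cancel the load.
2. Consequently, every rectangle is crossed by a line which rarely comes close to the free boundary. On such a line the optimal state can be described to accuracy $\delta$ by $O(|\log\delta|^\kappa)$ bits.
3. After elimination of the control, the objective is a local functional of the state. Hence dynamic programming can try all such lines and descriptions.

Several tools are borrowed. The elimination of the control is due to Christof and Wachsmuth [10]. It yields a functional of fourth-order Alt–Caffarelli type, for which cut-off comparisons are a familiar device; see [14,15] for such problems. The truncation argument in Theorem 4.3 is Caffarelli's [13]. Approximation on geometrically graded intervals is the principle of the $hp$-method [18]. The recursion combines nested dissection [16] with Arora's idea [17] of cutting along lines that an unknown optimal curve crosses rarely.

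The paper is organized as follows. Section 2 states the problem and collects known results. Section 3 introduces the reformulation, the discretization and the algorithm. Section 4 studies the optimal free boundary. Section 5 contains the error estimates and the main theorem, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notation and problem statement

The scalar product and the norm of $L^2(\Omega)$ are denoted by $(\cdot,\cdot)$ and $\|\cdot\|$. We write $t^\pm=\max(0,\pm t)$ and $d(x)=\operatorname{dist}(x,\mathbb R^2\setminus\Omega)$. Let $K=\{v\in H_0^1(\Omega):v\ge\psi\}$. For $u\in L^2(\Omega)$ let $y=S(u)\in K$ solve

$$(\nabla y,\nabla(v-y))\ge(u+f,v-y)\qquad\forall v\in K.$$

We consider the problem

$$\min_{u\in L^2(\Omega)}g(u):=J(S(u),u),\qquad J(y,u):=\frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2, \tag{2.1}$$

with $\alpha>0$. It has a global solution, and $g^*$ denotes its optimal value. We set

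$$\lambda:=-(f+\Delta\psi).$$

Throughout, the following assumptions hold with some $\Lambda\ge1$.

(i) The domain $\Omega\subset(0,1)^2$ is a convex polygon or has a $C^{1,1}$-boundary. The inclusion is only a normalization.

(ii) The norms $\|y_d\|_{W^{1,\infty}(\Omega)}$, $\|f\|_{W^{1,\infty}(\Omega)}$ and $\|\psi\|_{W^{3,\infty}(\Omega)}$ are at most $\Lambda$, and $\psi\le0$ on $\partial\Omega$.

(iii) There is a global solution $u^*$, with state $y^*$, such that $\lambda\ge1/\Lambda$ on the contact set $A:=\{x\in\Omega:y^*(x)=\psi(x)\}$.

The next condition is optional.

(iv) $\psi\le-1/\Lambda$ on $\partial\Omega$.

We put $\kappa=3$ if (iv) holds and $\kappa=4$ otherwise.

Assumption (iii) follows from the classical nondegeneracy condition $f+\Delta\psi\le-1/\Lambda$ in $\Omega$, which involves only the data. It also holds for some $\Lambda$ if $\psi<0$ on $\partial\Omega$ and $f+\Delta\psi<0$ in $\Omega$, because $A$ is then compact. This covers [1, Example 5.1].

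The positive constants $c,C,C_1,\dots$ depend only on $\Omega$, $\alpha$ and $\Lambda$. An *operation* is an arithmetic operation or a comparison of real numbers, or an evaluation of $y_d$, $f$, $\psi$, $\Delta\psi$ or $d$ at one point.

### 2.2. Known results and constant abs-linearization

We start with the regularity of the state, see [19, Chapter IV] together with the $H^2$-regularity of the Laplacian [21].

**Lemma 2.1.** *For $u\in L^2(\Omega)$, the state $S(u)$ is the unique $y\in H^2(\Omega)\cap K$ with*

$$\xi:=-\Delta y-u-f\ge0,\qquad \xi\,(y-\psi)=0 .$$

*Moreover, $\|y\|_{H^2(\Omega)}+\|y\|_{C^{0,1/2}(\bar\Omega)}+\|\xi\|\le C(1+\|u\|)$.*

Since $g(u^*)\le g(0)\le C$, these norms are bounded by $C$ at the optimum. Let $\xi^*$ be the multiplier of $y^*$. The next result is strong stationarity, see [3], [4, Theorem 2.2] and [5].

**Proposition 2.2.** *Let $\mathcal T=\{v\in H_0^1(\Omega):v\ge0\text{ quasi-everywhere on }A,\ (\xi^*,v)=0\}$. Then $p:=-\alpha u^*$ belongs to $\mathcal T$, and*

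$$(\nabla p,\nabla v)\le(y^*-y_d,v)\qquad\forall v\in\mathcal T. \tag{2.2}$$

For $\varepsilon>0$ let $y_\varepsilon=S_\varepsilon(u)\in H_0^1(\Omega)$ solve the penalized equation $-\Delta y_\varepsilon-b=u+f$ with $b=(\psi-y_\varepsilon)^+/\varepsilon$. With $y$ and $\xi$ as in Lemma 2.1,

$$\|\nabla(y_\varepsilon-y)\|^2=(b-\xi,y_\varepsilon-y)\le-\varepsilon\|b\|^2+\varepsilon(\xi,b)\le\frac\varepsilon4\|\xi\|^2 .$$

This gives the standard estimate

$$\|S_\varepsilon(u)-S(u)\|\le C\sqrt\varepsilon\,(1+\|u\|). \tag{2.3}$$

A *signature* is a measurable function $\bar\sigma:\Omega\to\{-1,1\}$. Its CAL problem [1, Eq. (3.5)] reads

$$\min_{(y,u)\in H_0^1\times L^2}J(y,u)\quad\text{s.t.}\quad-\Delta y-\frac{1+\bar\sigma}{2\varepsilon}(\psi-y)=u+f,\qquad\bar\sigma(\psi-y)\ge0. \tag{2.4}$$

This convex problem has a unique solution whenever it is feasible. Every feasible pair satisfies $y=S_\varepsilon(u)$.

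Our assumptions do not exclude poor local solutions.

**Example 2.3.** Let $\psi=0$ and $f=-1$, and let $y_d$ be a positive constant. Every state satisfies $\|\nabla y\|^2+\|y\|_{L^1}\le\|u\|\|y\|$. Nash's inequality $\|y\|^2\le C\|\nabla y\|\|y\|_{L^1}$ then gives $\|S(u)\|\le C\|u\|^3$. Thus $u=0$ is a strict local solution for every $y_d$. On the other hand, for a fixed control $v$ with $S(v)\ne0$ we have $g(v)-g(0)\to-\infty$ as $y_d\to\infty$.

## 3. The search for the signature

### 3.1. Reformulation of the optimal control problem

Following [10], we eliminate the control.

**Lemma 3.1.** *The state $y^*$ minimizes*

$$E(y):=\frac12\|y-y_d\|^2+\frac\alpha2\|\Delta y+f\|^2-\frac\alpha2\int_{\{y=\psi\}}(\lambda^+)^2\,\mathrm dx$$

*over $H^2(\Omega)\cap K$. Moreover,*

$$u^*=0\ \text{ a.e. on }A,\qquad-\Delta y^*=u^*+f+\lambda\mathbb 1_A . \tag{3.1}$$

**Proof.** Let $y\in H^2(\Omega)\cap K$. Almost everywhere on $\{y=\psi\}$ we have $-\Delta y-f=\lambda$. By Lemma 2.1, $S(u)=y$ holds if and only if $u=-\Delta y-f$ on $\{y>\psi\}$ and $u\le\lambda$ on $\{y=\psi\}$. The unique control of least norm with these properties equals $\min(0,\lambda)$ on $\{y=\psi\}$, and its cost is $E(y)$. Together with (iii) this proves all claims. □

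### 3.2. The discrete system

Let $N=2^m$ and $h=1/N$. From now on we assume $h\le h_0$, with a sufficiently small $h_0=h_0(\Omega,\alpha,\Lambda)$.

We divide the unit square into closed square cells $T_i$ of side $h$ and center $x_i$, where $i\in\mathcal G:=\{1,\dots,N\}^2$. The *stencil* of $T_i$ consists of the nine indices $j$ with $|j-i|_\infty\le1$, and $\hat T_i$ is the union of the corresponding cells. A cell is *inner* if $d(x_i)>h^{1/3}$. The interior of the union of the inner cells is denoted by $\Omega_h$. On an inner cell $T_i$ we set $f_h=f(x_i)$ and $y_{d,h}=y_d(x_i)$.

Let $\phi_i$ be the tensor-product quadratic B-spline with support $\hat T_i$. These $C^1$-functions are nonnegative and sum to one on $\Omega_h$. For an array $Y\in\mathbb R^{\mathcal G}$ and a continuous function $v$ we define on $\Omega_h$

$$s_Y=\sum_iY_i\phi_i,\qquad Qv=\sum_iv(x_i)\phi_i .$$

Let $\Psi_i=\psi(x_i)$ if $x_i\in\Omega$, and $\Psi_i=0$ otherwise.

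The operator $Q$ reproduces bilinear functions and changes a quadratic polynomial only by a constant of order $h^2$. Hence the Bramble–Hilbert lemma gives, for inner cells,

$$\|D^2(Qv-v)\|_{L^2(T_i)}\le C\min_{M\in\mathbb R^{2\times2}}\|D^2v-M\|_{L^2(\hat T_i)},\qquad\|s_\Psi-\psi\|_{W^{2,\infty}(\Omega_h)}\le Ch. \tag{3.2}$$

Let $Y\ge\Psi$. An inner cell $T_i$ is a *contact cell* if $Y=\Psi$ on its stencil and $\lambda(x_i)\ge1/\Lambda$. We associate with $Y$ the control and the signature

$$u_Y=\begin{cases}-\Delta s_Y-f_h&\text{on inner cells that are not contact cells},\\0&\text{elsewhere},\end{cases}\qquad\bar\sigma_Y=\begin{cases}+1&\text{on contact cells},\\-1&\text{elsewhere}.\end{cases}$$

The cost of an inner cell is

$$e_i(Y)=\int_{T_i}\frac12(s_Y-y_{d,h})^2+\frac\alpha2u_Y^2\,\mathrm dx,$$

with one exception, which enforces the boundary condition. If $d(x_i)\le2h^{1/3}$ and $|Y_j|>h^{1/9}$ for some $j$ in the stencil, we set $e_i(Y)=+\infty$. The discrete objective $E_h(Y)$ is the sum of the costs of all inner cells. Each $e_i$ depends only on the stencil of $T_i$ and can be evaluated with $O(1)$ operations.

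### 3.3. The algorithm

We first need a particular solution of the optimality system without obstacle. Extend $y_d$ and $f$ by zero to the unit square. Let $y_{d,k}$ and $f_k$ be their coefficients in the basis $\eta_k(x)=2\sin(\pi k_1x^{(1)})\sin(\pi k_2x^{(2)})$, where $x=(x^{(1)},x^{(2)})$ and $k\in\mathbb N^2$. With $\nu_k=\pi^2|k|^2$, the functions

$$y_0=\sum_k\frac{y_{d,k}+\alpha\nu_kf_k}{1+\alpha\nu_k^2}\,\eta_k,\qquad u_0=\sum_k\frac{\nu_ky_{d,k}-f_k}{1+\alpha\nu_k^2}\,\eta_k$$

satisfy

$$-\Delta y_0=u_0+f,\qquad-\alpha\Delta u_0=y_d-y_0. \tag{3.3}$$

By the Cauchy–Schwarz inequality, both series are bounded by $C$, and their tails over $|k|>M$ are bounded by $C/M$. The midpoint rule with step $\tau$ computes $y_{d,k}$ and $f_k$ with error $C|k|\tau$. Hence a number of operations polynomial in $N$ yields an array $Y^0$ with

$$|Y_i^0-y_0(x_i)|\le h^4\qquad\forall i\in\mathcal G. \tag{3.4}$$

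A *segment* is a set of consecutive indices in one row or column of $\mathcal G$. We parametrize it affinely by $t\in[0,1]$, with $t=0$ for a single index.

**Definition 3.2.** A vector on a segment is *simple* if it equals $\Psi$ or has the form

$$\max\big(\Psi,\;Y^0+P(t)\big),$$

where $P$ is a polynomial of degree at most $4m$ with coefficients in $h^4\mathbb Z\cap[-1/h,1/h]$. It is *$L$-simple* if the segment can be split into at most $L$ segments on each of which the vector is simple.

A segment carries at most $1+(2N^5+1)^{4m+1}$ simple vectors. It therefore carries at most $\exp(CLm^2)$ vectors that are $L$-simple.

Let $\mathcal R\subset\mathcal G$ be a nonempty rectangle of indices. A *separator* $\Sigma$ of $\mathcal R$ consists of two adjacent full columns or two adjacent full rows of $\mathcal R$. If $\mathcal R$ is a single index, its separator is $\mathcal R$ itself. Removing $\Sigma$ leaves two possibly empty rectangles $\mathcal R_1$ and $\mathcal R_2$.

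**Definition 3.3.** An *$L$-filling* of $\mathcal R$ is an array on $\mathcal R$ obtained recursively as follows. Choose a separator, an $L$-simple vector on each of its lines, and $L$-fillings of $\mathcal R_1$ and $\mathcal R_2$. The empty rectangle has the empty filling.

We minimize $E_h$ over the $L$-fillings of $\mathcal G$. The *frame* $\partial\mathcal R$ consists of the indices in $\mathcal G\setminus\mathcal R$ at maximum-norm distance at most two from $\mathcal R$. Given values $\beta$ on $\partial\mathcal R$, let $V(\mathcal R,\beta)$ be the minimum, over all $L$-fillings of $\mathcal R$, of the total cost of the inner cells whose stencil meets $\mathcal R$. For the empty rectangle we put $V=0$.

No stencil meets both $\mathcal R_1$ and $\mathcal R_2$, and the frames of both lie in $\Sigma\cup\partial\mathcal R$. Therefore

$$V(\mathcal R,\beta)=\min_{\Sigma,\;Y|_\Sigma}\Big\{V(\mathcal R_1,\beta_1)+V(\mathcal R_2,\beta_2)+{\sum_i}'e_i(Y)\Big\}. \tag{3.5}$$

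The minimum runs over all separators and all $L$-simple values on their lines. The frame values $\beta_1,\beta_2$ are read off from $\beta$ and $Y|_\Sigma$. The primed sum extends over the inner cells whose stencil meets $\Sigma$ but neither $\mathcal R_1$ nor $\mathcal R_2$. It depends only on $\beta$ and $Y|_\Sigma$.

> **Algorithm 1**
>
> **Input:** the data, and integers $m$ and $L$.
>
> 1. Compute $\Psi$ and an array $Y^0$ satisfying (3.4).
> 2. Evaluate $V(\mathcal G,\emptyset)$ by (3.5). Store every computed value and a minimizing choice, so that no pair $(\mathcal R,\beta)$ is treated twice.
> 3. Recover a minimizing $L$-filling $Y$ of $\mathcal G$.
>
> **Output:** $u_Y$, $\bar\sigma_Y$ and $E_h(Y)$.

**Lemma 3.4.** *Algorithm 1 minimizes $E_h$ over all $L$-fillings of $\mathcal G$ with at most $\exp(CLm^2)$ operations.*

**Proof.** Correctness follows from (3.5). We claim that the frame of every rectangle in the recursion is covered by at most four earlier separators. They lie, respectively, in the two columns to its left, the two columns to its right, the two rows above it and the two rows below it.

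This is true for $\mathcal G$, whose frame is empty. Suppose that it holds for $\mathcal R$, and let $\mathcal R_1$ be the left part after a vertical cut along $\Sigma$. Then $\partial\mathcal R_1\subset\Sigma\cup\partial\mathcal R$, and $\partial\mathcal R_1$ does not meet the two columns to the right of $\mathcal R$. So $\Sigma$ replaces the old right separator. The other cases are symmetric.

A separator together with its values can be chosen in at most $\exp(CLm^2)$ ways. By the claim, the number of pairs $(\mathcal R,\beta)$ that occur has a bound of the same form. So does the work for each pair, including the search in the table. □

## 4. The optimal free boundary

In this section we show that some $L$-filling with $L=O(m^{\kappa-2})$ is close to $y^*$. We write

$$w=y^*-\psi,\qquad\Gamma=\Omega\cap\partial A,\qquad Z=\Gamma\cup\partial\Omega .$$

By (3.1), we have $\Delta w=\lambda-u^*$ in $\Omega\setminus A$.

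**Lemma 4.1.** *We have $\|u^*\|_{H^1(\Omega)}+\|u^*\|_{L^\infty(\Omega)}+\|\Delta w\|_{L^\infty(\Omega)}\le C$. In the sense of distributions,*

$$-\Delta(u^*)^+\le C\ \text{ in }\Omega,\qquad-\alpha\Delta u^*=y_d-y^*\ \text{ in }\Omega\setminus A. \tag{4.1}$$

**Proof.** On $A$, the adjoint state $p$ is nonnegative quasi-everywhere and zero almost everywhere. Thus $v_k=(p-k)^+-(p+k)^-$ lies in $\mathcal T$ for every $k\ge0$, and (2.2) gives $\|\nabla v_k\|^2\le C\|v_k\|_{L^1}$. The choice $k=0$ yields the $H^1$-bound. Stampacchia's truncation argument [19, Chapter II, Appendix B] yields the $L^\infty$-bound. The bound on $\Delta w$ then follows from (3.1).

Let $0\le\varphi\in C_c^\infty(\Omega)$ and $\tau>0$. The function $v=-\varphi\min(p^-/\tau,1)$ vanishes quasi-everywhere on $A$, so it lies in $\mathcal T$. We insert it into (2.2) and drop a nonnegative term to get

$$\int_\Omega\min(p^-/\tau,1)\,\nabla p^-\cdot\nabla\varphi\,\mathrm dx\le C\int_\Omega\varphi\,\mathrm dx .$$

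Letting $\tau\to0$ proves the first part of (4.1). The second part follows because $C_c^\infty(\Omega\setminus A)\subset\mathcal T$. □

In particular, $w\in C^1(\Omega)$ and $\nabla w=0$ on $A$. Lemma 4.1 gives no positive lower bound for $\lambda-u^*$. The next lemma uses global optimality in its place.

**Lemma 4.2.** *There is $r_0=r_0(\Omega,\alpha,\Lambda)>0$ such that for all $x\in\Gamma$ and $0<r\le\min(r_0,d(x)/4)$,*

$$\|\nabla w\|_{L^\infty(B_r(x))}\le Cr,\qquad cr\le\|D^2w\|_{L^2(B_r(x))}\le Cr .$$

**Proof.** Discs are centered at $x$ unless stated otherwise. Since $w\ge0$, $w(x)=0$ and $|\Delta w|\le C$, Harnack's inequality gives $w\le Cr^2$ in $B_{2r}$. Both upper bounds follow from interior estimates [20].

For the lower bound, take $r_0$ so small that $\lambda\ge1/(2\Lambda)$ in $B_r$. Suppose that $\|D^2w\|_{L^2(B_r)}\le\theta r$ with $\theta\le1$. The constants below do not depend on $\theta$.

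By the Sobolev and Poincaré inequalities in the plane, there is an affine function $\ell$ with

$$\|w-\ell\|_{L^\infty(B_r)}+\|\nabla(w-\ell)\|_{L^2(B_r)}\le C\theta r^2 .$$

From $w\ge0=w(x)$ we obtain $|\ell(x)|\le C\theta r^2$ and $\ell\ge-C\theta r^2$ in $B_r$. Hence $|\nabla\ell|\le C\theta r$, and

$$\|w\|_{L^\infty(B_r)}+\|\nabla w\|_{L^2(B_r)}\le C\theta r^2. \tag{4.2}$$

Let $\zeta\in C_c^\infty(B_r)$ be a standard cut-off function with $0\le\zeta\le1$ and $\zeta=1$ in $B_{r/2}$. By (4.2), $\|\Delta(\zeta w)\|\le C\theta r$. The function $y^*-\zeta w$ belongs to $H^2(\Omega)\cap K$, and its contact set contains $A\cup B_{r/2}$. Since $\Delta y^*+f$ and $y^*-y_d$ are bounded, Lemma 3.1 gives

$$0\le E(y^*-\zeta w)-E(y^*)\le C\theta r^2-\frac{\alpha}{8\Lambda^2}\,|B_{r/2}\setminus A| .$$

Thus $|B_{r/2}\setminus A|\le C\theta r^2$.

The function $(u^*)^+$ is bounded and vanishes almost everywhere on $A$. By (4.1) and the mean value inequality, $(u^*)^+\le C(\theta+r^2)$ in $B_{r/4}$. For small $\theta$ and $r_0$ we conclude that

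$$\Delta w=\lambda-u^*\ge\frac1{4\Lambda}\qquad\text{in }B_{r/4}\setminus A .$$

Choose $x'\in B_{r/8}\setminus A$. The function $w-|\cdot-x'|^2/(16\Lambda)$ is subharmonic in $B_{r/8}(x')\setminus A$, positive at $x'$ and nonpositive on $A$. It is therefore positive somewhere on $\partial B_{r/8}(x')$. This gives $\sup_{B_r}w\ge r^2/(1024\Lambda)$, which contradicts (4.2) for small $\theta$. □

Let $\mathcal N(X,r)$ denote the least number of discs of radius $r$ that cover a set $X$.

**Theorem 4.3.** *For every disc $B$ of radius $R$ and every $0<r\le R$,*

$$\mathcal N(Z\cap B,r)\le C\,\frac Rr\Big(1+\log\frac Rr\Big)^{\kappa-3}. \tag{4.3}$$

**Proof.** *Step 1: interior discs.* Let $x\in\Gamma$ and $r\le R\le\min(r_0/3,d(x)/12)$. We show that

$$\mathcal N(\Gamma\cap B_R(x),r)\le CR/r. \tag{4.4}$$

Let $q=\partial_jw$ with $j\in\{1,2\}$. This function is continuous, vanishes on $A$ and solves $\Delta q=\partial_j(\lambda-u^*)$ in $\Omega\setminus A$. Let $\zeta\in C_c^\infty(B_{3R}(x))$ be a standard cut-off function with $\zeta=1$ in $B_{2R}(x)$. For $\tau,t>0$, the function

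$$\zeta\operatorname{sign}(q)\min\big((|q|-\tau)^+,t\big)$$

has compact support in $\Omega\setminus A$. Testing the equation with it gives

$$\int_{\{\tau<|q|<\tau+t\}}\zeta|\nabla q|^2\,\mathrm dx\le t\,\|\nabla\zeta\|\,\|\nabla q\|_{L^2(B_{3R}(x))}+t\,\|\zeta\|\,\|\nabla(\lambda-u^*)\|\le CtR .$$

Here we used $\|\nabla\zeta\|\le C$, $\|\zeta\|\le CR$ and Lemmas 4.1 and 4.2. We let $\tau\to0$, note that $\nabla q=0$ almost everywhere on $\{q=0\}$, and sum over $j$. The result is

$$\int_{B_{2R}(x)\cap\{|\nabla w|\le t\}}|D^2w|^2\,\mathrm dx\le CtR. \tag{4.5}$$

Take a maximal $r$-separated subset of $\Gamma\cap B_R(x)$. The discs of radius $r/2$ around its points are disjoint and lie in $B_{2R}(x)$. By Lemma 4.2, each of them lies in $\{|\nabla w|\le Cr\}$ and contributes at least $cr^2$ to (4.5) with $t=Cr$. So there are at most $CR/r$ points, which proves (4.4).

*Step 2: arbitrary discs.* We may assume $R\le2$. Since $\partial\Omega$ is Lipschitz, the set $\bar\Omega\cap B\cap\{d<2s\}$ is covered by $CR/s$ discs of radius $s$ whenever $s\le R$. With $s=r$ this handles $Z\cap B\cap\{d<r\}$.

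For $s=r,2r,4r,\dots$ with $s\le R$, let $\Gamma_s=\Gamma\cap B\cap\{s\le d<2s\}$. Put $c_0=\min(1/12,r_0/6)$. The set $\Gamma_s$ is covered by $CR/s$ discs of radius $c_0s$ with centers in $\Gamma_s$. In each of them, $\Gamma$ is covered by $Cs/r$ discs of radius $r$. This follows from (4.4) if $r\le c_0s$ and is trivial otherwise. Hence $\mathcal N(\Gamma_s,r)\le CR/r$. The same bound holds for $\Gamma\cap B\cap\{d\ge R\}$, which is covered by $C$ discs of radius $c_0R$ centered in this set.

There are at most $1+\log_2(R/r)$ values of $s$, which proves (4.3) for $\kappa=4$. If (iv) holds, the Hölder bound of Lemma 2.1 gives $d\ge c$ on $A$. Then at most $C$ of the sets $\Gamma_s$ are nonempty, and (4.3) holds with $\kappa=3$. □

In particular,

$$\big|\{x:\operatorname{dist}(x,Z)\le5h\}\big|\le Ch|\log h|. \tag{4.6}$$

We call a vector $Y\ge\Psi$ on a subset of $\mathcal G$ *accurate* if, at each of its indices with $x_i\in\Omega$,

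$$|Y_i-y^*(x_i)|\le h^3,\qquad\text{and}\qquad Y_i=\Psi_i\ \text{ if }x_i\in A .$$

**Lemma 4.4.** *A segment carries an accurate simple vector in each of the following cases.*

1. *It consists of one index.*
2. *It has at most $2^k$ indices, and the center $x$ of its first cell satisfies $\operatorname{dist}(x,Z)>20\cdot2^kh$.*

**Proof.** In the first case we take $\Psi_i$ if $x_i\notin\Omega\setminus A$. Otherwise we let $P$ be the constant $y^*(x_i)-Y_i^0$, rounded to $h^4\mathbb Z$. Taking the maximum with $\Psi_i$ does not increase the error, since $y^*\ge\psi$.

In the second case, the disc $B$ of radius $20\cdot2^kh$ around $x$ does not meet $Z$. So it lies outside $\Omega$, in $A$, or in $\Omega\setminus A$. In the first two situations, $\Psi$ is accurate. In the third, we set

$$W=(y^*-y_0)+\mathrm i\sqrt\alpha\,(u^*-u_0).$$

By (3.1), (3.3) and (4.1), we have $\Delta W=\mu^2W$ in $B$, where $\mu^2=\mathrm i/\sqrt\alpha$. Hence $(x',z)\mapsto W(x')\cos(\mu z)$ is harmonic in the cylinder $B\times(-1,1)\subset\mathbb R^3$, and it is bounded there by $C$.

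The straight line segment through the cell centers has length $\ell\le2^kh$. Its distance from the boundary of the cylinder is at least $19\cdot2^kh$. On this line segment, the derivative estimates for harmonic functions [20, Theorem 2.10] give for the tangential derivatives

$$\frac{\ell^j}{j!}\,\big|\partial^j(y^*-y_0)\big|\le C\Big(\frac{3\mathrm e}{19}\Big)^j\le C\,2^{-j},\qquad j\ge0 .$$

The Taylor polynomial of degree $4m$ in the variable $t$ therefore has coefficients bounded by $C\le1/h$ and error at most $Ch^4$. We round its coefficients to $h^4\mathbb Z$ and use (3.4). The total error is at most $(C+4m+2)h^4\le h^3$. □

**Proposition 4.5.** *There is an integer $C_1$ such that, for $L=C_1m^{\kappa-2}$, the grid $\mathcal G$ has an accurate $L$-filling.*

**Proof.** By induction on the size of the rectangle, it suffices to show that every nonempty rectangle has a separator whose lines carry accurate $L$-simple vectors. For a single index this is Lemma 4.4. Otherwise we may assume by symmetry that the rectangle has $n_1\ge2$ columns and $n_2\le n_1$ rows.

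We subdivide each column as follows. The column itself is a piece of level $\lceil\log_2n_2\rceil$. A piece of level $k\ge1$ is split if the center of its first cell is within distance $20\cdot2^kh$ of $Z$. It is then replaced by at most two pieces of level $k-1$: its first $2^{k-1}$ indices (or all of them, if there are fewer) and the rest. By Lemma 4.4, every final piece carries an accurate simple vector. The number of final pieces in a column is at most one plus the number of splits.

Fix a level $k$ and put $r=2^kh\le2n_1h$. The points of $Z$ that can cause a split lie in a disc of radius $50n_1h$. By Theorem 4.3, they are covered by $Cm^{\kappa-3}n_12^{-k}$ discs of radius $r$. The first cell center of every split piece is within distance $21r$ of the center of one of these discs.

Such a disc affects at most $C2^k$ columns. In each column it affects at most $C$ pieces of level $k$, because their first cell centers are at least $r$ apart. Hence all columns together have at most $Cm^{\kappa-3}n_1$ splits of level $k$.

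There are at most $m$ levels, so the total number of final pieces is at most $Cm^{\kappa-2}n_1$. The rectangle contains $\lfloor n_1/2\rfloor\ge n_1/3$ disjoint pairs of adjacent columns. One of these pairs has at most $3Cm^{\kappa-2}$ final pieces, and it is the required separator. □

## 5. Error estimates

It remains to compare $E_h$ with $g$. We start with two preparatory lemmas.

**Lemma 5.1.** *If $Y$ is accurate on $\mathcal G$, then $E_h(Y)\le g^*+Ch^{1/3}$.*

**Proof.** Put $\rho=h^{1/3}$. Since $|y^*|\le Cd^{1/2}$, the stencil of an inner cell with $d(x_i)\le2\rho$ carries values bounded by $Ch^{1/6}\le h^{1/9}$. So all cell costs are finite. The Hölder continuity of $y^*$ also gives

$$\|s_Y-y^*\|_{L^\infty(\Omega_h)}\le Ch^{1/2}. \tag{5.1}$$

For $z\in\mathbb R^2$ with $|z|\le5h$, let $v_z=y^*(\cdot+z)-y^*$. The $L^2$-norm of $v_z$ on $\{d>\rho/4\}$ is at most $Ch$. By (3.1), Lemma 4.1 and (4.6), the $L^2$-norm of $\Delta v_z$ on the same set is at most $C(h|\log h|)^{1/2}$. The interior $H^2$-estimate therefore gives

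$$\|D^2v_z\|_{L^2(\{d>\rho/2\})}\le C(h|\log h|)^{1/2}+C\rho^{-2}h\le Ch^{1/3}.$$

We apply (3.2) with $M$ equal to the mean of $D^2y^*$ over $\hat T_i$, and sum over the inner cells. This yields

$$\|D^2(Qy^*-y^*)\|^2_{L^2(\Omega_h)}\le Ch^{-2}\int_{|z|\le5h}\|D^2v_z\|^2_{L^2(\{d>\rho/2\})}\,\mathrm dz\le Ch^{2/3}.$$

The coefficients of $s_Y-Qy^*$ are bounded by $h^3$. Hence

$$\|\Delta(s_Y-y^*)\|_{L^2(\Omega_h)}\le Ch^{1/3}. \tag{5.2}$$

Suppose that an inner cell $T_i$ meets $A$ and has distance greater than $3h$ from $Z$. Then $\hat T_i\subset A$, and $T_i$ is a contact cell by accuracy and (iii). Consequently, the inner cells that are not contact cells lie in

$$(\Omega\setminus A)\cup\{\operatorname{dist}(\cdot,Z)\le5h\}.$$

On the first set $-\Delta y^*-f=u^*$, and on the second this function is bounded. By (4.6) and (5.2), $\|u_Y\|\le\|u^*\|+Ch^{1/3}$. Together with (5.1) this proves the claim. □

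**Lemma 5.2.** *If $Y\ge\Psi$ and $E_h(Y)\le g^*+1$, then $\|u_Y\|\le C$ and*

$$\|S(u_Y)-s_Y\|_{L^\infty(\Omega_h)}\le Ch^{1/9},\qquad|g(u_Y)-E_h(Y)|\le Ch^{1/9}.$$

**Proof.** The bound on $u_Y$ is immediate. Write $y=S(u_Y)$ and $s=s_Y$. In $\Omega_h$ we have $s\ge s_\Psi$ and

$$-\Delta s\ge u_Y+f_h,$$

with equality outside the contact cells. Indeed, on a contact cell $s=s_\Psi$ and $u_Y=0$, and (3.2) gives $-\Delta s-f_h\ge1/\Lambda-Ch\ge0$.

Every point of $\partial\Omega_h$ lies in an inner cell with $d(x_i)\le2h^{1/3}$. There $|s|\le h^{1/9}$, because the cell cost is finite, and $|y|\le Ch^{1/6}$ by Lemma 2.1. Let

$$b(x)=C_2h^{1/9}(3-|x|^2).$$

For large $C_2$ we have $b\ge|y-s|$ on $\partial\Omega_h$. In $\Omega_h$ we also have $b\ge|\psi-s_\Psi|$ and $-\Delta b\ge|f-f_h|$.

On the open set $\{y>s+b\}\subset\Omega_h$ we have $y>\psi$, so that $-\Delta y=u_Y+f\le-\Delta(s+b)$. By the maximum principle this set is empty. On $\{s>y+b\}$ we have $s>s_\Psi$, so that $-\Delta s=u_Y+f_h\le-\Delta(y+b)$. This set is empty as well, and the first estimate follows.

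The control costs in $g(u_Y)$ and $E_h(Y)$ coincide. The second estimate now follows because $y$ is bounded, $|y_d-y_{d,h}|\le Ch$ and $|\Omega\setminus\Omega_h|\le Ch^{1/3}$. □

We can now prove the main result.

**Theorem 5.3.** *Let assumptions (i)–(iii) hold, with $\kappa=3$ under (iv) and $\kappa=4$ otherwise. There are constants $c_1$, $C_1$ and $C$, depending only on $\Omega$, $\alpha$ and $\Lambda$, with the following property. For $\delta\in(0,1/2]$, let $m$ be the least integer with $h=2^{-m}\le c_1\delta^9$, and let $L=C_1m^{\kappa-2}$. Then Algorithm 1 needs at most*

$$\exp\big(C|\log\delta|^\kappa\big)$$

*operations, and its output satisfies*

$$g(u_Y)\le\min_{u\in L^2(\Omega)}g(u)+\delta,\qquad\Big|E_h(Y)-\min_{u\in L^2(\Omega)}g(u)\Big|\le\delta .$$

**Proof.** By Proposition 4.5, the minimization in Algorithm 1 includes an accurate array. Lemma 5.1 therefore gives $E_h(Y)\le g^*+Ch^{1/3}\le g^*+1$. Every filling satisfies $Y\ge\Psi$, so Lemma 5.2 applies and yields

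$$g^*\le g(u_Y)\le E_h(Y)+Ch^{1/9}\le g^*+C'h^{1/9}. \tag{5.3}$$

Both error bounds follow for small $c_1$. By Lemma 3.4, the number of operations is at most $\exp(CLm^2)\le\exp(C'm^\kappa)$, and $m\le C|\log\delta|$. □

We finally return to the choice of the signature. We use the convention $\operatorname{sign}(0)=1$.

**Corollary 5.4.** *In Theorem 5.3 the constant $c_1$ can be chosen such that the following holds for every $0<\varepsilon\le h^5$. Suppose that either*

1. *$\bar\sigma=\operatorname{sign}(\psi-S_\varepsilon(u_Y))$, or*
2. *condition (iv) holds and $\bar\sigma=\bar\sigma_Y$ is the cellwise signature returned by Algorithm 1.*

*Then the CAL problem (2.4) is feasible, and its solution $(\bar y,\bar u)$ satisfies $g(\bar u)\le g^*+\delta$.*

**Proof.** It suffices to find a feasible pair with cost at most $g^*+Ch^{1/9}$. Then $\|\bar u\|\le C$, and $\bar y=S_\varepsilon(\bar u)$ together with (2.3) gives

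$$g(\bar u)\le J(\bar y,\bar u)+C\sqrt\varepsilon\le g^*+Ch^{1/9}.$$

In the first case, $(S_\varepsilon(u_Y),u_Y)$ is such a pair by (2.3) and (5.3).

In the second case let $y=S(u_Y)$ and $s=s_Y$, and let $\chi$ be the characteristic function of the union of the contact cells. By (iv) and Lemma 2.1, there is a constant $\rho>0$ such that $y\ge\psi+1/(2\Lambda)$ in $\Omega\cap\{d<4\rho\}$. By Lemma 5.2 and (3.2), no contact cell meets this strip. Hence $-\Delta(y-s)=f-f_h$ in $\Omega_h\cap\{d<4\rho\}$, and the interior $H^2$-estimate gives

$$\|y-s\|_{H^2(\{\rho<d<3\rho\})}\le Ch^{1/9}.$$

Fix $\zeta\in C_c^\infty(\{d>\rho\})$ with $0\le\zeta\le1$ and $\zeta=1$ on $\{d\ge2\rho\}$. Define

$$\hat y=(1-\zeta)y+\zeta(s-s_\Psi+\psi).$$

Then $\hat y\in H^2(\Omega)\cap K$, and $\hat y=\psi$ on the contact cells. The preceding estimate, Lemma 5.2 and (3.2) show that

$$\|\hat y-y\|+\|\Delta\hat y+u_Y+f+\lambda\chi\|\le Ch^{1/9}.$$

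On each contact cell $T_i$, let $\varphi$ be $\lambda(x_i)$ times a standard cut-off function that is supported in the interior of $T_i$ and equals one at distance greater than $h^2$ from $\partial T_i$. Elsewhere let $\varphi=0$. Then $\varphi\ge0$, $\|\varphi-\lambda\chi\|\le Ch^{1/2}$ and $|\Delta\varphi|\le Ch^{-4}$. We set

$$\tilde y=\hat y-\varepsilon\varphi,\qquad\tilde u=-\Delta\tilde y-\varphi-f .$$

On the contact cells $\psi-\tilde y=\varepsilon\varphi\ge0$, and elsewhere $\tilde y\ge\psi$. So $(\tilde y,\tilde u)$ is feasible for (2.4) with $\bar\sigma=\bar\sigma_Y$. Since $\varepsilon\le h^5$, we have $\|\tilde y-y\|+\|\tilde u-u_Y\|\le Ch^{1/9}$. The required bound on the cost follows from (5.3). □

## 6. Conclusion

Under assumptions (i)–(iii), the planar obstacle control problem can be solved globally in time quasi-polynomial in the inverse tolerance. The same computation determines the optimal value within that tolerance, so it can be used to assess any candidate found by a local method. For small penalty parameters it also gives a non-heuristic choice of the signature in constant abs-linearization. The underlying reason is that an optimal state has a short description on suitable lines through every rectangle.

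Several questions remain open. We prove no lower bound, and in particular do not decide whether polynomial time is possible. The constants are not uniform as $\alpha\to0$. The proof does not cover contact at points where $f+\Delta\psi\ge0$, or the penalized problem with a fixed $\varepsilon$ and arbitrarily small tolerance. It is also specific to two dimensions, because a separating plane in three dimensions meets the free boundary in curves.
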